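\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ctX}{\widetilde{\mathcal{X}}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
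\newcommand{\btx}{\tilde{\mathbf{x}}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\Vb}{\overline{V}}

\title{Deterministic Codes for Arbitrarily Varying Remote Sources: Maximum versus Average Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arbitrarily varying remote source (AVRS) is a memoryless source observed through a channel jammed by an adversary who knows the source block and the code. Distortion may be maximized over typical source blocks or averaged over all of them. We ask whether this choice affects the rate distortion function, for finite source and channel alphabets. It does not for randomized codes. Nor does it for deterministic codes, unless the adversary can make the encoder's observation noise-free for every source letter. In that case it can: we exhibit a ternary source whose randomized, deterministic average and deterministic maximum rate distortion functions are all different. Without decoder side information, we give a single-letter formula for the deterministic rate distortion function under the maximum criterion, and single-letter upper and lower bounds under the average criterion. If, in addition, the observation is a function of the source and jamming letters and the distortion is logarithmic loss, we solve the average criterion exactly. With arbitrary side information, we find the least distortion attainable by deterministic codes under each criterion.
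\end{abstract}

\section{Introduction}
In the arbitrarily varying remote source (AVRS) model of Budkuley, Dey and Prabhakaran~\cite{bdp}, an independent and identically distributed (i.i.d.) block $\bX$ enters an arbitrarily varying channel (AVC) $W_{Y,Z|X,J}$. An adversary who has seen all of $\bX$ supplies the second input $\bJ$. The encoder describes $\bY$ at a limited rate, and the decoder estimates $\bX$ from this description and $\bZ$. Bounds for randomized codes were given in~\cite{bdp}, with distortion averaged over the source, and deterministic coding was left open. Budkuley, Dey, Jaggi and Prabhakaran~\cite{bdjp} then showed that private randomness at the encoder is as good as shared randomness. In order to apply Ahlswede's elimination technique~\cite{ahlswede}, they replaced the average over source blocks by a maximum over the typical ones. The bounds did not change.

This raises a question which does not seem to have been asked: \emph{are the two criteria ever different?} We show that they are, once the encoder's randomness is removed. That randomness serves two purposes. It protects against an unfavourable source block, and it hides the reconstruction from the adversary. Averaging over the source can replace it for the first purpose, but in general not for the second.

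With known observation statistics, remote source coding goes back to Dobrushin and Tsybakov~\cite{dt}. The compound problem was studied by Dembo and Weissman~\cite{dw}. In both, $X\leftrightarrow Y\leftrightarrow \tX$ is a Markov chain, where $\tX$ is the reconstruction. In the source coding game~\cite{berger,pcs}, the encoder sees the sequence to be reproduced, so no such chain is at issue. In our problem, an adversary who can predict $\bY$ can also predict the quantization error and correlate it with the source. The chain breaks, and an optimal transport problem takes its place. Non-Markov couplings of the same kind occur in Weissman and Merhav's error exponent for noisy sources~\cite{wm}, where they are large deviations of the noise. Optimal transport and the advantage of randomization also appear in adversarial classification of a single sample, with no rate constraint~\cite{pj,pinot}. Our contributions are as follows.
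\begin{itemize}
\item For any AVRS with a source letter for which the adversary cannot make $Y$ noise-free, deterministic codes match randomized codes under both criteria (Theorem~\ref{thm:noisy}).
\item Without side information, we determine the deterministic rate distortion function under the maximum criterion (Theorem~\ref{thm:max}) and bound it on both sides under the average criterion (Theorem~\ref{thm:avg}). These results give the exact minimum distortion under each criterion, even with side information (Corollary~\ref{cor:min}).
\item For logarithmic loss, with no side information and $Y$ a function of $(X,J)$, we determine the whole trade-off under the average criterion (Theorem~\ref{thm:log}).
\item We give a ternary source for which the three rate distortion functions differ (Theorem~\ref{thm:example}).
\end{itemize}
The main difficulty is the converse under the average criterion. The adversary cannot choose $\bX$, and a code might concentrate all its failures on an unlikely set of source blocks. We therefore build the attack backwards. We start from an i.i.d.\ observation and replace its letters by source letters one at a time, keeping every intermediate sequence exactly product-distributed (Lemma~\ref{lem:replace}). This combines a coordinatewise coupling, in the spirit of Marton~\cite{marton}, with the telescoping sums used for image sizes~\cite{km,ck}.

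Section~\ref{sec:setup} describes the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:noisy}--\ref{sec:example} contain the proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and Problem Setup}\label{sec:setup}
\subsection{Notation and Preliminaries}
Boldface letters are vectors of length $n$. We write $Y^i=(Y_1,\dots,Y_i)$ and $X_i^n=(X_i,\dots,X_n)$. The type of $\bx$ is $T_\bx$, and $\hat I(\bx;\bu)$ is the mutual information of the joint type $T_{\bx,\bu}$. For a distribution $P$ and a channel $V$, the joint law is $PV$ and its mutual information is $I(P,V)$. Distances between distributions are in the $l_\infty$ norm unless marked otherwise. Logarithms are to base $2$, $h$ is the binary entropy function, and an infimum over the empty set is $\infty$. Alphabets are finite, except for the reconstruction alphabet under logarithmic loss.

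We use the following consequence of the method of types~\cite{ck}. If $\bX$ is i.i.d.\ and $\bu\in\cU^n$ is fixed, then
\begin{equation}\label{eq:types}
\bbP\big(\hat I(\bX;\bu)\ge a\big)\le (n+1)^{|\cX||\cU|}2^{-na}.
\end{equation}

\subsection{The Problem Setup}
The source has distribution $P_X$, with $P_X(x)>0$ for all $x$. The AVC $W_{Y,Z|X,J}$ is memoryless, and $W$ denotes its $Y$-marginal. The distortion measure $d:\cX\times\ctX\to[0,d_{\max}]$ is extended to vectors by averaging over coordinates.

An $(n,R)$ \emph{deterministic code} has an encoder $\psi$ on $\cY^n$ taking at most $2^{nR}$ values, and a decoder $\phi$ mapping the message and $\bZ$ to $\ctX^n$. A \emph{stochastic encoder} instead draws the message from a distribution $\mu_\by$. A \emph{randomized code} is a random deterministic code whose realization is hidden from the adversary. For any of these, let $\Delta(\bx,\bj)$ be the expected distortion when the AVC inputs are $\bx$ and $\bj$.

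As in~\cite{bdjp}, fix $\delta_0=\delta_0(n)$ with $\delta_0\to0$ and $\sqrt n\,\delta_0\to\infty$. Call $\bx$ \emph{typical} if $T_\bx$ is within $\delta_0$ of $P_X$. The \emph{maximum distortion} and the \emph{average distortion} of a code are, respectively,
\[
\max_{\bx\text{ typical}}\ \max_{\bj}\Delta(\bx,\bj)
\qquad\text{and}\qquad
\sum_{\bx}P_X^n(\bx)\max_{\bj}\Delta(\bx,\bj).
\]
Allowing randomized jamming strategies $Q_{\bJ|\bX}$ changes neither quantity. Since $\bX$ is typical with probability tending to one, the second exceeds the first by at most $o(1)$.

A rate $R$ is \emph{achievable} for $D$ if, for each $\epsilon>0$ and all large $n$, some $(n,R)$ code has distortion at most $D+\epsilon$. Under the maximum criterion, the infimum of the achievable rates is denoted by $R_d(D)$ for deterministic codes, $R_s(D)$ for codes with a stochastic encoder, and $R_r(D)$ for randomized codes. A bar, as in $\Rb_d(D)$, indicates the average criterion.

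We use two results of~\cite{bdjp}. Its Theorem~2 states that $R_s(D)=R_r(D)$. Its Theorem~1, in the absence of side information, gives
\begin{equation}\label{eq:known}
\max_{Q}\ \min_{V:\,\bbE d\le D} I(Y;\tX)\ \le\ R_r(D)\ \le\ \min_{V:\,\max_Q\bbE d\le D}\ \max_{Q} I(Y;\tX),
\end{equation}
where $(X,J,Y,\tX)\sim P_XQ_{J|X}WV$ and $D$ is such that the right side is finite.

\section{The Main Results}\label{sec:results}
Call a pair $(x,j)$ \emph{noisy} if $W(\cdot|x,j)$ is not a point mass. The observations which the adversary can force are recorded in
\[
\cG:=\{(x,y): W(y|x,j)=1\text{ for some }j\}.
\]
The AVC is \emph{forceable} if every $x$ occurs in some pair of $\cG$. It is \emph{noiseless} if no pair $(x,j)$ is noisy.

\begin{theorem}\label{thm:noisy}
For every AVRS, with or without side information,
\[
R_r(D)=\Rb_r(D)\le\Rb_d(D)\le R_d(D).
\]
If the AVC is not forceable, all four functions are equal.
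\end{theorem}

Suppose now that there is no side information. For a distribution $P$ on $\cY$, define two sets of laws of $(X,Y)$ with marginals $P_X$ and $P$. The set $\cA(P)$ consists of those induced by $P_XQ_{J|X}W$ for some $Q_{J|X}$. Its subset $\cF(P)$ consists of those supported on $\cG$. Let $\cP_W$ be the compact set of all $P$ with $\cA(P)\neq\emptyset$.

Let $V$ be a channel from $\cY$ to a finite set. A \emph{forcing coupling} for $(P,V)$ is a law of $(X,Y,A)$ such that $(Y,A)\sim PV$ and the law of $(X,Y)$ lies in $\cF(P)$. No Markov chain is imposed. For a test channel $V$ from $\cY$ to $\ctX$, put
\begin{align*}
\alpha_P(V)&:=\max_{P_{X,Y}\in\cA(P)}\ \sum_{x,y,\tx}P_{X,Y}(x,y)V(\tx|y)d(x,\tx),\\
\beta_P(V)&:=\max\big\{\bbE\, d(X,\tX):\ (X,Y,\tX)\text{ is a forcing coupling for }(P,V)\big\},
\end{align*}
with $\beta_P=-\infty$ if $\cF(P)=\emptyset$. These are the distortions caused by an adversary who cannot, and who can, predict the reconstruction.

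The function $\alpha_P$ is convex and continuous. If $\cF(P)\ne\emptyset$, then $\beta_P(V)$ is the value of a feasible linear program whose right-hand side is affine in $V$. Hence $\beta_P$ is concave and continuous.

A \emph{mixture} is a finite family $(\lambda_s,V_s)$ of channels with positive weights summing to one. Its mean is $\Vb=\sum_s\lambda_sV_s$. For a noiseless AVC we have $\cA(P)=\cF(P)$, so $\alpha_P\le\beta_P$ and
\begin{equation}\label{eq:noiseless}
\alpha_P(\Vb)\le\sum_s\lambda_s\beta_P(V_s).
\end{equation}

\begin{theorem}\label{thm:max}
Without side information,
\begin{equation}\label{eq:max}
R_d(D)=\sup_{P\in\cP_W}\ \min_{(\lambda_s,V_s)}\ \max_s I(P,V_s),
\end{equation}
where the minimum is over mixtures with $\alpha_P(\Vb)\le D$ and $\max_s\beta_P(V_s)\le D$. At most $|\cY||\ctX|$ components are needed. If the AVC is also noiseless, then
\[
R_d(D)=\sup_{P\in\cP_W}\ \min_{V:\,\beta_P(V)\le D}I(P,V).
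\]
\end{theorem}

Under the average criterion, the transport constraint need only hold on average. Let $\cM_P(D)$ be the set of mixtures with
\[
\alpha_P(\Vb)\le D\qquad\text{and}\qquad\sum_s\lambda_s\beta_P(V_s)\le D.
\]
A mixture defines $(S,Y,\tX)$ with law $\lambda_sP(y)V_s(\tx|y)$. If $\cF(P)\neq\emptyset$, adjoin $X$ so that, given $S=s$, the triple $(X,Y,\tX)$ is a forcing coupling attaining $\beta_P(V_s)$. Then set
\[
\Gamma:=\min\{I(Y;S|\tX),\,I(X;S|\tX)\}.
\]
If $\cF(P)=\emptyset$, set $\Gamma:=0$.

\begin{theorem}\label{thm:avg}
Without side information,
\[
\sup_{P\in\cP_W}\ \inf_{\cM_P(D)}\big[I(Y;\tX|S)-\Gamma\big]\ \le\ \Rb_d(D)\ \le\ \sup_{P\in\cP_W}\ \inf_{\cM_P(D)} I(Y;\tX|S),
\]
where the infimum on the left also runs over the ways of adjoining $X$.
\end{theorem}

The two bounds have the same feasible set. They therefore determine when $\Rb_d(D)$ is finite.

\begin{corollary}\label{cor:min}
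Consider any AVRS, possibly with side information. Compute $\cP_W$, $\alpha_P$ and $\beta_P$ with the pair $(Y,Z)$ in the role of $Y$. Then
\begin{align*}
R_d(D)<\infty&\iff D\ge\sup_{P\in\cP_W}\min_{(\lambda_s,V_s)}\max\Big\{\alpha_P(\Vb),\ \max_s\beta_P(V_s)\Big\},\\
\Rb_d(D)<\infty&\iff D\ge\sup_{P\in\cP_W}\min_{(\lambda_s,V_s)}\max\Big\{\alpha_P(\Vb),\ \sum_s\lambda_s\beta_P(V_s)\Big\}.
\end{align*}
If $(Y,Z)$ is a function of $(X,J)$, both thresholds equal $\sup_P\min_f\beta_P(f)$, where $f$ ranges over deterministic single-letter estimators.
\end{corollary}

\begin{remark}
Even under the average criterion, deterministic codes can be infinitely worse than randomized ones. Let $X$ be uniform on $\mathbb Z_3$ and $Y=X+J$ with $J\in\{1,2\}$, under Hamming distortion. Guessing at random between the two letters other than $Y$ shows that $R_r(1/2)<\infty$. Now take $P$ uniform and any $f$. The success probabilities of $f$ under the couplings $X=Y+1$ and $X=Y-1$ are multiples of $1/3$ with sum at most $1$. Hence $\beta_P(f)\ge2/3$, and $\Rb_d(D)=\infty$ for $D<2/3$. At any rate, deterministic codes do no better than a constant guess.
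\end{remark}

Under \emph{logarithmic loss}~\cite{cw}, $\ctX$ is the set of strictly positive distributions $q$ on $\cX$, and $d(x,q)=-\log q(x)$. For a channel $V$ from $\cY$ to any finite set, let $\iota_P(V)$ be the minimum of $I(X;A)$ over forcing couplings $(X,Y,A)$ for $(P,V)$. Taking the supremum over mixtures of such channels, define
\[
g_P(r):=\sup\Big\{\sum_s\lambda_s\iota_P(V_s):\ \sum_s\lambda_sI(P,V_s)\le r\Big\}.
\]
This is the information bottleneck function~\cite{tpb} with its Markov chain replaced by the least informative forcing coupling, and then made concave.

\begin{theorem}\label{thm:log}
Consider a noiseless AVC without side information, under logarithmic loss. For $R>0$, the infimum of the $D$ for which $R$ is achievable by deterministic codes under the average criterion is
\[
H(X)-\inf_{P\in\cP_W}g_P(R).
\]
\end{theorem}

Appendix~\ref{app:log} shows that this trade-off can be strictly worse than that of randomized codes. Our last result answers the question posed in the introduction.

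\begin{theorem}\label{thm:example}
Let $X$ take the values $0,1,*$ with probabilities $\frac14,\frac14,\frac12$. Let $J,Y,\tX$ be binary, with $Y=X$ if $X\ne*$ and $Y=J$ otherwise. There is no side information, and $d(x,\tx)=\mathbf 1\{x\notin\{*,\tx\}\}$. For $0<D<\frac14$,
\[
R_r(D)=1-h(2D),\qquad \Rb_d(D)\ge1-\tfrac12h(2D)-2D,\qquad R_d(D)=1-h(D).
\]
Moreover, let $D^*\approx0.080$ be the root of $D(1-D)^3=\frac1{16}$ in $(0,\frac14)$. Then
\[
R_r(D)<\Rb_d(D)<R_d(D)\qquad\text{for }D^*<D<\tfrac14 .
\]
\end{theorem}

A constant reconstruction gives $R_d(1/4)=0$. So in this example $R_d$ is neither convex nor continuous.

\section{Proof of Theorem~\ref{thm:noisy}}\label{sec:noisy}
The inequalities $\Rb_r\le R_r$ and $\Rb_r\le\Rb_d\le R_d$ follow from the definitions. To show $R_r\le\Rb_r$, fix a randomized $(m,R)$ code with average distortion at most $D+\epsilon$. For large $n$, permute the coordinates uniformly at random and cut them into blocks of length $m$. Apply the code to each block, and reconstruct the leftover letters arbitrarily.

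Fix a typical $\bx$ and any $\bj$. Their restrictions to a block are independent of the realization of the short code. The law of the restriction of $\bx$ tends to $P_X^m$, uniformly over typical $\bx$. Hence $\Delta(\bx,\bj)\le D+\epsilon+o(1)$, and $R_r\le\Rb_r$.

The next lemma lets channel noise stand in for the encoder's randomness. Like the elimination technique~\cite{ahlswede}, it uses sampling and a union bound. Here one sample is drawn for each observed sequence.

\begin{lemma}\label{lem:freeze}
Let $\epsilon>0$ and let $n$ be large enough, depending only on $\epsilon$, $W$ and $d_{\max}$. For every code $(\mu,\phi)$ with a stochastic encoder, there is a deterministic encoder $\psi$ such that
\begin{enumerate}[(a)]
\item $\psi(\by)$ lies in the support of $\mu_\by$ for every $\by$;
\item $\Delta_\psi(\bx,\bj)\le\Delta_\mu(\bx,\bj)+\epsilon$ whenever at least $\sqrt n$ of the pairs $(x_i,j_i)$ are noisy.
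\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If no pair is noisy, (b) is vacuous. Otherwise let $\omega<1$ be the largest value of $W(y|x,j)$ over noisy pairs. Draw $\psi(\by)\sim\mu_\by$ independently for all $\by$. Then
\[
\Delta_\psi(\bx,\bj)=\sum_\by W^n(\by|\bx,\bj)\,\bbE\big[d(\bx,\phi(\psi(\by),\bZ))\,\big|\,\bx,\bj,\by\big],
\]
where the expectation is over $\bZ$. This is a sum of independent terms, and its mean is $\Delta_\mu(\bx,\bj)$. The term for $\by$ lies in $[0,d_{\max}W^n(\by|\bx,\bj)]$. For $(\bx,\bj)$ as in (b),
\[
\sum_\by W^n(\by|\bx,\bj)^2\le\max_\by W^n(\by|\bx,\bj)\le\omega^{\sqrt n}.
\]
By Hoeffding's inequality~\cite{hoeffding} and the union bound, (b) fails with probability at most $(|\cX||\cJ|)^n\exp(-2\epsilon^2\omega^{-\sqrt n}/d_{\max}^2)$. This tends to zero.
\end{IEEEproof}

If the AVC is not forceable, there is a letter $x^*$ such that $(x^*,j)$ is noisy for every $j$. For large $n$, a typical $\bx$ contains $x^*$ at least $n(P_X(x^*)-\delta_0)\ge\sqrt n$ times. Lemma~\ref{lem:freeze} then gives $R_d(D)\le R_s(D)=R_r(D)$, which proves the theorem.

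\section{Proof of Theorem~\ref{thm:max}}\label{sec:max}
By Carath\'eodory's theorem, $\Vb$ is a convex combination of at most $|\cY||\ctX|$ of the channels $V_s$. This gives the cardinality bound. By compactness, it also shows that the minimum in~\eqref{eq:max} is attained when it is finite. The noiseless case follows from~\eqref{eq:max} and~\eqref{eq:noiseless}. It remains to prove~\eqref{eq:max}.

\subsection{Achievability}
We give one construction which serves both criteria. Let $\Lambda$ be a channel from $\cY$ to $\cU\times\ctX$, with $\cU$ finite. Let $\gamma_P(\Lambda)$ be the maximum of $\bbE\,d(X,\tX)$ over the forcing couplings $(X,Y,(U,\tX))$ for $(P,\Lambda)$ which satisfy
\begin{equation}\label{eq:info}
I(X;U)\le I(Y;U),\qquad I(X;U,\tX)\le I(Y;U,\tX).
\end{equation}
Again $\gamma_P=-\infty$ if $\cF(P)=\emptyset$. Such constraints are familiar from mismatched source coding~\cite{lapidoth}. They express the fact that a random source block is unlikely to be strongly correlated with any word of a small codebook.

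\begin{lemma}\label{lem:ach}
Suppose that for each $P\in\cP_W$ there is a mixture $(\lambda_t,\Lambda_t)$, with $\ctX$-marginals $V_t$, such that $\alpha_P(\Vb)\le D$ and $I(P,\Lambda_t)\le R$ for all $t$.
\begin{enumerate}[(a)]
\item If $\beta_P(V_t)\le D$ for all $P$ and $t$, then $R_d(D)\le R$.
\item If $\gamma_P(\Lambda_t)\le D$ for all $P$ and $t$, then $\Rb_d(D)\le R$.
\end{enumerate}
This also holds under logarithmic loss, provided each $\Lambda_t$ has finite support.
\end{lemma}

Part (a), with constant $U$, is the achievability half of~\eqref{eq:max}. The proof needs a version of the type covering lemma~\cite{ck} that also controls each coordinate. It is proved in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
Let $\eta>0$ and let $n$ be large enough, depending only on $\eta$ and the alphabets. Fix a joint type $T_{A,B,C}$ and a sequence $\mathbf a$ of type $T_A$. There is a list of at most $2^{n(I(B;C|A)+\eta)}$ sequences with the following property. Whenever $(\mathbf a,\mathbf b)$ has type $T_{A,B}$, some entries $\mathbf c$ of the list make $(\mathbf a,\mathbf b,\mathbf c)$ of type $T_{A,B,C}$, and a uniform choice $\mathbf C$ among these entries satisfies
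\[
|\bbP(C_i=c)-T_{C|A,B}(c|a_i,b_i)|\le\eta\qquad\text{for all }i,c.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ach}]
Fix $\epsilon>0$. For each $P\in\cP_W$ there is $\tau_P>0$ such that the following hold for all $t$.
\begin{enumerate}[(i)]
\item Every law of $(Y,U,\tX)$ within $2\tau_P$ of $P\Lambda_t$ has $I(Y;U,\tX)\le R+\epsilon$.
\item Suppose a law of $(X,Y)$ is within $\tau_P$ of $\bigcup_{P'}\cA(P')$, and its $Y$-marginal is within $\tau_P$ of $P$. Then $\bbE\,d\le D+\epsilon$ when $\tX$ is drawn from $Y$ through $\Vb$.
\item Suppose a law of $(X,Y,U,\tX)$ has $(Y,U,\tX)$-marginal within $2\tau_P$ of $P\Lambda_t$, has $X$-marginal within $\tau_P$ of $P_X$, and satisfies $\bbP((X,Y)\notin\cG)\le\tau_P$. In case (b), suppose also that~\eqref{eq:info} holds up to an additive $\tau_P$. Then $\bbE\,d\le D+\epsilon$.
\end{enumerate}
Indeed, a limit point of counterexamples with $\tau_P\to0$ would contradict the hypotheses. If $\cF(P)=\emptyset$, the same argument shows that (iii) is vacuous for small $\tau_P$.

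Cover $\cP_W$ by finitely many open balls with centres $P$ and radii $\tau_P$. Only finitely many reconstruction letters are now in use, so $d$ is bounded on them. Choose $\eta>0$ with $3\eta$ below all the radii. Further smallness conditions on $\eta$ appear below.

\noindent\emph{Code construction:}
\begin{itemize}
\item Assign each type $T$ lying in the union of the balls to one ball containing it, with centre $P$ say. For each $t$, round $T\Lambda_t$ to a joint type $T_t$ with $Y$-marginal $T$. The rounding error is $O(1/n)$.
\item Apply Lemma~\ref{lem:cover} to $T_t$ with $A$ constant and $(B,C)=(Y,U)$. This gives at most $2^{n(I(Y;U)+\eta)}$ words $\bu$.
\item For each such $\bu$, apply the lemma with $(A,B,C)=(U,Y,\tX)$. This gives at most $2^{n(I(Y;U,\tX)+2\eta)}$ pairs $(\bu,\btx)$ in all.
\end{itemize}
\emph{Encoder and decoder operations:}
\begin{itemize}
\item We first define a stochastic encoder $\mu$. If $T=T_\by$ is unassigned, it sends a fixed message, which is decoded to a fixed word. Otherwise it draws $t\sim\lambda$. It then draws $\bu$, followed by $\btx$, uniformly among the entries matching $\by$ according to $T_t$.
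\item The encoder sends $T$, $t$ and the index of $(\bu,\btx)$, and the decoder outputs $\btx$. By (i), the rate is at most $R+\epsilon+2\eta+o(1)$.
\item The final encoder $\psi$ is obtained from $\mu$ by Lemma~\ref{lem:freeze}.
\end{itemize}
\emph{Distortion analysis:} Fix a typical $\bx$ and any $\bj$. By Hoeffding's inequality, $T_{\bx,\bY}$ is within $o(1)$ of $\bigcup_{P'}\cA(P')$ with probability $1-o(1)$, uniformly in $(\bx,\bj)$. The balls cover a neighbourhood of $\cP_W$, so on this event $T_\bY$ is assigned.

Suppose first that at least $\sqrt n$ pairs $(x_i,j_i)$ are noisy. By Lemma~\ref{lem:cover}, the expected distortion of $\mu$, given $\bY=\by$ of an assigned type, is
\[
\frac1n\sum_{i,\tx}\Vb(\tx|y_i)d(x_i,\tx)+O(\eta)+O(1/n).
\]
For small $\eta$ and large $n$, (ii) gives $\Delta_\mu(\bx,\bj)\le D+2\epsilon$. Hence $\Delta_\psi(\bx,\bj)\le D+3\epsilon$.

Suppose next that fewer than $\sqrt n$ pairs are noisy. Then $(x_i,Y_i)\in\cG$ for all but $\sqrt n$ indices. By Lemma~\ref{lem:freeze}(a), when $T_\bY$ is assigned, the pair $(\bu,\btx)$ selected by $\psi$ has joint type $T_t$ with $\bY$ for some $t$. In case (a), we apply (iii) to the joint type of $(\bx,\bY,\bu,\btx)$ and get $\Delta_\psi(\bx,\bj)\le D+2\epsilon$.

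In case (b) the same bound holds, unless some word or pair built for some $T_t$ satisfies
\[
\hat I(\bx;\bu)>I_{T_t}(Y;U)+2\eta\qquad\text{or}\qquad \hat I(\bx;\bu,\btx)>I_{T_t}(Y;U,\tX)+3\eta .
\]
This exceptional set of $\bx$ does not depend on $\bj$. By~\eqref{eq:types} and the list sizes, its probability is at most $2^{-n\eta}$ times a polynomial in $n$. Together with the atypical blocks, it contributes $o(1)$ to the average distortion. Since $\epsilon$ and $\eta$ can be arbitrarily small, the lemma follows.
\end{IEEEproof}

\subsection{The proof of the lower bound}
Let $R$ be achievable, and fix $P\in\cP_W$ and $\epsilon>0$. For large $n$, take an $(n,R)$ deterministic code with maximum distortion at most $D+\epsilon$. Write $\btx(\by)=\phi(\psi(\by))$. Let $V_\by$ be the conditional type of $\btx(\by)$ given $\by$, with arbitrary rows for letters absent from $\by$. Call $\by$ \emph{good} if
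\[
P^n(\by)>0,\qquad \|T_\by-P\|_1\le\delta_0/2,\qquad I(T_\by,V_\by)\le R+\epsilon .
\]
Then $\bY\sim P^n$ is good with probability $1-o(1)$. For the second condition this uses $\sqrt n\,\delta_0\to\infty$. For the third it uses~\eqref{eq:types} and a union bound over the codewords. By uniform continuity, $I(P,V_\by)\le R+2\epsilon$ for good $\by$.

Suppose $\cF(P)\neq\emptyset$. Let $\by$ be good, and let $\pi$ attain $\beta_P(V_\by)$. Every pair $(y_i,\tx_i(\by))$ has positive probability under $\pi$. Choose $\bx$ whose conditional type given $(\by,\btx(\by))$ is a rounding of $\pi_{X|Y,\tX}$ that keeps its zeros. Then
\[
\|T_{\bx,\by,\btx(\by)}-\pi\|_1\le\delta_0/2+O(1/n)\le\delta_0 .
\]
So $\bx$ is typical, and $(x_i,y_i)\in\cG$ for every $i$. Some $\bj$ therefore produces $\by$ from $\bx$ with certainty. It follows that $d(\bx,\btx(\by))\le D+\epsilon$, and hence $\beta_P(V_\by)\le D+2\epsilon$. This last bound is trivial if $\cF(P)=\emptyset$.

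Now take any law in $\cA(P)$, and let the adversary use the corresponding $Q_{J|X}$ memorylessly. The pairs $(X_i,Y_i)$ are then i.i.d., and $\bY\sim P^n$. The expected distortion equals
\begin{equation}\label{eq:iid}
\sum_{y,\tx}\bbE\big[T_\bY(y)V_\bY(\tx|y)\big]\,\bbE[d(X,\tx)|Y=y],
\end{equation}
and it is at most $D+\epsilon+o(1)$. Hence $\Vb:=\bbE[V_\bY\,|\,\bY\text{ is good}]$ satisfies $\alpha_P(\Vb)\le D+2\epsilon$.

The channels $V_\by$, for good $\by$, thus form a mixture which is feasible in~\eqref{eq:max} at level $D+2\epsilon$ and has value at most $R+2\epsilon$. Reduce it to $|\cY||\ctX|$ components, and let $\epsilon\to0$ along a convergent subsequence. The minimum in~\eqref{eq:max} is then at most $R$. Since $P$ was arbitrary, the theorem is proved.

\section{Proof of Theorem~\ref{thm:avg} and Corollary~\ref{cor:min}}\label{sec:avg}
\subsection{Achievability}\label{sec:avg:ach}
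Given a mixture in $\cM_P(D)$, take $U=S$ and the single channel $\Lambda(s,\tx|y)=\lambda_sV_s(\tx|y)$. Its $\ctX$-marginal is $\Vb$, and $I(P,\Lambda)=I(Y;\tX|S)$. Since $I(Y;S)=0$, the first constraint in~\eqref{eq:info} makes $X$ independent of $S$. Given $S=s$, any coupling allowed in $\gamma_P(\Lambda)$ is therefore a forcing coupling for $(P,V_s)$. Hence
\[
\gamma_P(\Lambda)\le\sum_s\lambda_s\beta_P(V_s)\le D,
\]
and Lemma~\ref{lem:ach}(b) gives the upper bound.

\subsection{The proof of the lower bound}
In Section~\ref{sec:max} we found one bad source block for each good $\by$. All these blocks together may have negligible probability. We now need a source block which is exactly i.i.d.

\begin{lemma}[Replacement lemma]\label{lem:replace}
Let $\cF(P)\ne\emptyset$, $\bY\sim P^n$ and $M=\psi(\bY)$. Let $A_1,\dots,A_n$ be functions of $M$. For every channel $V$, fix a forcing coupling $\pi_V$ for $(P,V)$. Then there is a random vector $\bX$, jointly distributed with $\bY$, such that the following hold with $S_i:=(Y^{i-1},X_{i+1}^n)$.
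\begin{enumerate}[(a)]
\item Given $S_i=s$, the triple $(X_i,Y_i,A_i)$ has law $\pi_V$, where $V=V_{i,s}$ is the conditional law of $A_i$ given $Y_i$ and $S_i=s$. Moreover, $X_i\leftrightarrow(S_i,Y_i,A_i)\leftrightarrow M$ is a Markov chain.
\item $\bX\sim P_X^n$, and some jamming strategy $Q_{\bJ|\bX}$ produces this joint law of $(\bX,\bY)$.
\item $I(\bY;M)-I(\bX;M)=\sum_{i=1}^n\big[I(Y_i;M|S_i)-I(X_i;M|S_i)\big]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We generate $X_n,X_{n-1},\dots,X_1$ in this order, maintaining
\begin{equation}\label{eq:inv}
(Y^i,X_{i+1}^n)\sim P^i\times P_X^{n-i}.
\end{equation}
This holds for $i=n$. Assume it for $i$. Given $S_i=s$, the letter $Y_i$ then has law $P$, so $(Y_i,A_i)\sim PV_{i,s}$. Using fresh randomness, draw $X_i$ from the conditional law of $X$ given $(Y,A)=(Y_i,A_i)$ under $\pi_{V_{i,s}}$. This gives (a). The $X$-marginal of each $\pi_V$ is $P_X$, so $X_i$ has law $P_X$ and is independent of $S_i$. This is~\eqref{eq:inv} for $i-1$.

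At $i=0$ we get $\bX\sim P_X^n$. Also, $(X_i,Y_i)\in\cG$ almost surely for every $i$. On seeing $\bx$, the adversary draws $\by$ from the conditional law of $\bY$ given $\bX=\bx$, and picks $j_i$ with $W(y_i|x_i,j_i)=1$. This proves (b).

Finally, the $i$th summand in (c) equals $I(Y^i,X_{i+1}^n;M)-I(Y^{i-1},X_i^n;M)$, so the sum telescopes.
\end{IEEEproof}

Let $R$ be achievable under the average criterion, and fix $P\in\cP_W$ and $\epsilon>0$. Take an $(n,R)$ deterministic code with average distortion at most $D+\epsilon$, and feed it $\bY\sim P^n$. Let $N$ be an independent uniform index in $\{1,\dots,n\}$. Write $(Y,\tX)=(Y_N,\tX_N)$, and denote its law by $P\Vb$. Memoryless jamming, as in~\eqref{eq:iid}, shows that $\alpha_P(\Vb)\le D+\epsilon$. Since $\bY$ is i.i.d.,
\begin{equation}\label{eq:r1}
R\ge\frac1n\sum_iI(Y_i;\tX_i)\ge I(Y;\tX).
\end{equation}
If $\cF(P)=\emptyset$, use the mixture consisting of $\Vb$ alone and let $\epsilon\to0$.

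Otherwise apply Lemma~\ref{lem:replace} with $A_i=\tX_i$ and with $\pi_V$ attaining $\beta_P(V)$. Put $S=(N,S_N)$ and $X=X_N$. By (a), these variables describe a mixture with mean $\Vb$ on the support of $P$, with $X$ adjoined as the theorem requires. By (b),
\[
\sum_s\lambda_s\beta_P(V_s)=\bbE\,d(X,\tX)\le D+\epsilon .
\]
The Markov chain in (a) gives $I(X_i;M|S_i,\tX_i)\le I(Y_i;M|S_i,\tX_i)$. As $\tX_i$ is a function of $M$, it follows that
\[
I(Y_i;M|S_i)-I(X_i;M|S_i)\ge I(Y_i;\tX_i|S_i)-I(X_i;\tX_i|S_i).
\]
Also $I(\bX;M)\ge nI(X;\tX)$, because $\bX$ is i.i.d. Substituting both bounds in (c), we obtain
\begin{equation}\label{eq:r2}
R\ge I(Y;\tX|S)-I(X;\tX|S)+I(X;\tX).
\end{equation}

By Carath\'eodory's theorem, we may reweight $S$ onto at most $|\cX||\cY||\ctX|+1$ of its values, preserving the law of $(X,Y,\tX)$ and the difference $I(Y;\tX|S)-I(X;\tX|S)$. This preserves both distortion constraints, as well as~\eqref{eq:r1} and~\eqref{eq:r2}. The maximizing couplings form a compact set, since $\beta_P$ is continuous. We may therefore let $\epsilon\to0$ along a subsequence and obtain a mixture in $\cM_P(D)$.

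Each of $X$ and $Y$ is independent of $S$. So the right side of~\eqref{eq:r1} equals $I(Y;\tX|S)-I(Y;S|\tX)$, and that of~\eqref{eq:r2} equals $I(Y;\tX|S)-I(X;S|\tX)$. Thus $R\ge I(Y;\tX|S)-\Gamma$, and Theorem~\ref{thm:avg} is proved.

\subsection{The minimum distortion}
At rate $\log|\cY|$, deterministic codes realize every map from $(\bY,\bZ)$ to $\ctX^n$. Whether the rate distortion function is finite is therefore unchanged if the encoder sees $(Y,Z)$ and the decoder has no side information. For that source, the objectives in Theorems~\ref{thm:max} and~\ref{thm:avg} are bounded. So each function is finite exactly when its feasible set is nonempty for every $P$. This gives the two equivalences of Corollary~\ref{cor:min}. The minima are attained, by Carath\'eodory's theorem and continuity.

Every $V$ is a convex combination of deterministic maps, so concavity gives $\beta_P(V)\ge\min_f\beta_P(f)$. In the noiseless case, the best $f$ alone attains this value in both expressions, by~\eqref{eq:noiseless}. This proves the corollary.

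\section{Proof of Theorem~\ref{thm:log}}\label{sec:log}
The function $g_P$ is concave and nondecreasing. A Markov coupling shows that $\iota_P(V)\le I(P,V)$, so $0\le g_P(r)\le r$. Consequently
\begin{equation}\label{eq:lip}
0\le g_P(r')-g_P(r)\le r'-r\qquad\text{for }0\le r\le r'.
\end{equation}

\subsection{Achievability}
Let $0<\epsilon<\min\{R,1\}$. By~\eqref{eq:lip}, for each $P\in\cP_W$ there is a mixture with
\[
\sum_s\lambda_sI(P,V_s)\le R-\epsilon,\qquad \sum_s\lambda_s\iota_P(V_s)\ge g_P(R)-2\epsilon .
\]
Fix $s$. Consider $\bbE[-\log q_A(X)]$, where $(X,Y,A)$ is a forcing coupling for $(P,V_s)$, and each $q_a$ is a distribution on $\cX$ with entries at least $\epsilon/|\cX|$. This expression is linear in the coupling, and convex and continuous in $(q_a)$. For a fixed coupling, the choice $q_a=(1-\epsilon)P_{X|A=a}+\epsilon/|\cX|$ makes it at most $H(X|A)-\log(1-\epsilon)$. By the minimax theorem, a single family $(q_a)$ makes it at most
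\[
b_s:=H(X)-\iota_P(V_s)-\log(1-\epsilon)
\]
for all forcing couplings.

Let $V'_s$ be the channel from $Y$ to $\tX=q_A$. Then $I(P,V'_s)\le I(P,V_s)$. Any forcing coupling for $(P,V'_s)$ extends to one for $(P,V_s)$, by drawing $A$ given $(Y,\tX)$. Hence $\beta_P(V'_s)\le b_s$. By~\eqref{eq:noiseless}, the mixture $(\lambda_s,V'_s)$ lies in $\cM_P(D)$ for
\[
D=H(X)-\inf_{P'\in\cP_W}g_{P'}(R)+2\epsilon-\log(1-\epsilon).
\]
The argument of Section~\ref{sec:avg:ach} gives $\Rb_d(D)\le R-\epsilon$, so $R$ is achievable for this $D$. Now let $\epsilon\to0$.

\subsection{The proof of the lower bound}
Fix any $(n,R)$ deterministic code and any $P\in\cP_W$. Apply Lemma~\ref{lem:replace} with $A_i=M$ and with $\pi_V$ attaining $\iota_P(V)$. Put
\[
r:=\frac1nI(\bY;M)\le R,\qquad r':=\frac1n\sum_iI(Y_i;M|S_i).
\]
Since $Y_i$ is independent of $S_i$, we have $I(Y_i;M|S_i)=I(Y_i;M,S_i)\ge I(Y_i;M|Y^{i-1})$. Thus $r'\ge r$. The channels $V_{i,s}$ form a mixture of rate $r'$, so $\frac1n\sum_iI(X_i;M|S_i)\le g_P(r')$.

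The rate $r'$ may exceed $R$, but the telescoping identity subtracts the excess. By Lemma~\ref{lem:replace}(c) and~\eqref{eq:lip},
\[
\frac1nI(\bX;M)\le r-r'+g_P(r')\le g_P(r)\le g_P(R).
\]
Under the jamming strategy of Lemma~\ref{lem:replace}(b), the expected loss is therefore at least
\[
\frac1n\sum_iH(X_i|M)\ge\frac1nH(\bX|M)\ge H(X)-g_P(R).
\]
This holds at every block length and for every $P\in\cP_W$, which proves the theorem.

\section{Proof of Theorem~\ref{thm:example}}\label{sec:example}
\emph{Randomized codes.} A binary symmetric test channel with crossover probability $2D$ has distortion $D$ and rate at most $1-h(2D)$ under every $Q_{J|X}$. If $J$ is a fair coin, every test channel has distortion $\frac12\bbP(Y\ne\tX)$, with $Y$ uniform. So both sides of~\eqref{eq:known} equal $1-h(2D)$.

\emph{Maximum criterion.} For every $P$ we have $\beta_P(V)\le\bbP(Y\ne\tX)$. Theorem~\ref{thm:max}, with crossover probability $D$, gives $R_d(D)\le1-h(D)$.

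From now on let $P$ be uniform, and put $e_y=V(1-y|y)$. Given $Y=y$, a forcing coupling has $X=y$ or $X=*$, each with probability $\frac12$. The distortion is largest when errors fall on $X=y$ as often as possible. The unique maximizing coupling has
\[
\bbP(\tX\ne y|X=y)=\min\{2e_y,1\},\qquad \bbP(\tX\ne y|X=*,Y=y)=\max\{2e_y-1,0\},
\]
and $\beta_P(V)=\frac12\sum_y\min\{e_y,\frac12\}$. If $\beta_P(V)\le D<\frac14$, both $e_y$ are below $\frac12$. Then $\bbP(Y\ne\tX)\le D$, so $I(P,V)\ge1-h(D)$. Hence $R_d(D)=1-h(D)$.

\emph{Average criterion.} We claim that the maximizing coupling satisfies
\begin{equation}\label{eq:slack}
\sigma:=H(\tX|X)-H(\tX|Y)+2\beta_P(V)-\tfrac12\ \ge0 .
\end{equation}
Let $k(e)=\frac12h(2e)-h(e)+2e$ on $[0,\frac12]$. Its second derivative is a positive multiple of $\frac1{e(1-e)}-\frac1{e(1-2e)}<0$, and it vanishes at both endpoints. Thus $k\ge0$. By symmetry assume $e_0\ge e_1$. Direct substitution gives
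\[
2\sigma=\begin{cases}
k(e_0)+k(e_1),& e_0\le\frac12,\\
k(e_1),& e_1\le\frac12<e_0,\\
\big[h(\frac12+e_0-e_1)-h(e_0)\big]+\big[1-h(e_1)\big],& e_1>\frac12 .
\end{cases}
\]
In the last case $\frac12\le\frac12+e_0-e_1\le e_0$, so both brackets are nonnegative. This proves~\eqref{eq:slack}.

For a mixture in $\cM_P(D)$, averaging~\eqref{eq:slack} gives $I(Y;\tX|S)-I(X;\tX|S)\ge\frac12-2D$. Given $X\ne*$, the letter $X$ is a fair bit which $\tX$ misses with probability at most $2D$. Hence $I(X;\tX)\ge\frac12(1-h(2D))$. Theorem~\ref{thm:avg}, in the form~\eqref{eq:r2}, now yields
\[
\Rb_d(D)\ge1-\tfrac12h(2D)-2D>1-h(2D),
\]
where the last step uses $h(2D)>4D$.

Finally, $\Rb_d$ is convex. Indeed, when two codes are used on consecutive blocks, the average distortion is the weighted mean of their average distortions. We have $\Rb_d(D^*)\le1-h(D^*)$ and $\Rb_d(\frac14)=0$. The equation $D^*(1-D^*)^3=\frac1{16}$ says that the line through $(D^*,1-h(D^*))$ and $(\frac14,0)$ is tangent to $1-h$ at $D^*$. Since $1-h$ is strictly convex, $\Rb_d(D)<1-h(D)$ for $D^*<D<\frac14$. This completes the proof.

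\section{Conclusion}\label{sec:conclusion}
The maximum and average distortion criteria for an AVRS agree for randomized codes, and also for deterministic codes when some noise in the encoder's observation is unavoidable. Otherwise they can differ. Without side information, we solved the maximum criterion for all finite alphabets, and the average criterion for logarithmic loss over noiseless AVCs.

Two problems remain open. We have not determined $\Rb_d(D)$ for general distortion measures, even in the example of Theorem~\ref{thm:example}. For forceable AVCs with decoder side information, we have determined only the least attainable distortion.

\appendices
\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
Draw $\lfloor2^{n(I(B;C|A)+\eta)}\rfloor$ sequences independently and uniformly among those having joint type $T_{A,C}$ with $\mathbf a$. Fix $\mathbf b$. By the standard estimates for conditional type classes~\cite{ck}, each entry has joint type $T_{A,B,C}$ with $(\mathbf a,\mathbf b)$ with probability at least $2^{-nI(B;C|A)}$ divided by a polynomial in $n$. By the Chernoff bound, at least $2^{n\eta/2}$ entries match, except with doubly exponentially small probability.

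Given which entries match, these entries are independent and uniform on the conditional type class determined by $(\mathbf a,\mathbf b)$. By permutation symmetry, the $i$th letter of a uniform element of this class has law $T_{C|A,B}(\cdot|a_i,b_i)$. By Hoeffding's inequality, the required estimate fails for a given $(i,c)$ with probability at most $2\exp(-2\eta^22^{n\eta/2})$. A union bound over the exponentially many triples $(\mathbf b,i,c)$ proves the lemma.

\section{A Strict Gap under Logarithmic Loss}\label{app:log}
Let $X$ be uniform on $\mathbb Z_8$, and let $Y=X+J$ with $J\in\{0,1\}$. We show that $\Rb_d(D)>R_r(D)$ for some $D$.

For a distribution $p$ on $\mathbb Z_8$, let $q_p(x)=\frac12(p(x)+p(x+1))$. If $J$ is a fair coin and $X\leftrightarrow Y\leftrightarrow A$, a posterior $p$ of $Y$ given $A$ yields the posterior $q_p$ of $X$. Put $\theta=7/4$ and
\[
F(p):=\theta\,(3-H(q_p))-(3-H(p)).
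\]
Let $F^*$ be the maximum of $F$, and let $K$ be the compact set of maximizers. A point mass shows that $F^*\ge\frac12$, so $q_p$ is not uniform for $p\in K$.

Every $p\in K$ has full support. Otherwise, mix in mass $e$ at a letter outside the support but adjacent to it. This adds at most one letter, of mass $e/2$, to the support of $q_p$. So $F$ increases by at least $(1-\theta/2)\,e\log(1/e)-O(e)$, which is positive for small $e$.

\emph{Randomized codes.} Fix $p\in K$, and put $R=3-H(p)$ and $D=H(q_p)=3-(R+F^*)/\theta$. The maps $(x,y)\mapsto(x+1,y+1)$ and $(x,y)\mapsto(-x,1-y)$ generate a group acting transitively on $\cG$. Let $A$ be a uniform element of this group. Given $A$, let $Y$ be distributed as the image of $p$, and let $\tX$ be the image of $q_p$.

By symmetry and concavity, the resulting test channel has rate at most $R$ for every input distribution. Its expected loss given $(X,Y)=(x,y)$ is the same for all pairs in $\cG$, and so equals $D$. By~\eqref{eq:known}, $R_r(D)\le R$.

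\emph{Deterministic codes.} Let $P$ be uniform. We claim that, for some $\epsilon_0>0$,
\begin{equation}\label{eq:gap}
\theta\,\iota_P(V)-I(P,V)\le F^*-\epsilon_0\qquad\text{for all }V .
\end{equation}
Then $g_P(r)\le(r+F^*-\epsilon_0)/\theta$ for all $r$, and Theorem~\ref{thm:log} gives $\Rb_d(D)\ge R+\epsilon_0$.

Let $p_A$ be the posterior of $Y$ given the output $A$ of $V$. The Markov coupling with fair $J$ bounds the left side of~\eqref{eq:gap} by $\bbE F(p_A)\le F^*$. Suppose the claim fails. Then the left side tends to $F^*$ along a sequence of channels, and so does $\bbE F(p_A)$.

Put $v_p(y)=q_p(y)-q_p(y-1)$. Choose $\rho>0$ and an open neighbourhood $K'$ of $K$ on which
\[
\min_yp(y)\ge\rho,\qquad \sum_yv_p(y)\log\frac{q_p(y)}{q_p(y-1)}\ge\rho .
\]
Along the sequence, $\bbP(p_A\in K')\to1$. Since $\bbE\,v_{p_A}=0$, we also have $m:=\bbE[v_{p_A}|\,p_A\in K']\to0$.

Modify the Markov coupling as follows, with $0<\tau\le\rho/8$. Given $A=a$ with $p_a\in K'$, and for each $y$, move the signed mass $\tau(v_{p_a}(y)-m(y))$ from $(X,Y)=(y,y)$ to $(y-1,y)$. All masses stay nonnegative, and the laws of $(Y,A)$ and of $(X,Y)$ are unchanged. So the result is a forcing coupling.

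By Taylor's theorem, $H(X|A=a)$ increases by at least $\tau\rho-O(\tau\|m\|_\infty)-O(\tau^2)$, with constants depending only on $\rho$. For a small fixed $\tau$, the mutual information $I(X;A)$ therefore decreases by an amount that is eventually bounded away from zero. This contradicts the choice of the sequence and proves~\eqref{eq:gap}.

\begin{thebibliography}{99}
\bibitem{bdp} A.~J. Budkuley, B.~K. Dey, and V.~M. Prabhakaran, ``Coding for arbitrarily varying remote sources,'' in \emph{Proc. IEEE ISIT}, 2017; arXiv:1704.07693.
\bibitem{bdjp} A.~J. Budkuley, B.~K. Dey, S.~Jaggi, and V.~M. Prabhakaran, ``Arbitrarily varying remote sources,'' arXiv:1809.04464, 2018.
\bibitem{ahlswede} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~44, pp.~159--175, 1978.
\bibitem{dt} R.~Dobrushin and B.~Tsybakov, ``Information transmission with additional noise,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~5, pp.~293--304, 1962.
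\bibitem{dw} A.~Dembo and T.~Weissman, ``The minimax distortion redundancy in noisy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{berger} T.~Berger, ``The source coding game,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, 1971.
\bibitem{pcs} H.~Palaiyanur, C.~Chang, and A.~Sahai, ``The source coding game with a cheating switcher,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{wm} T.~Weissman and N.~Merhav, ``Tradeoffs between the excess-code-length exponent and the excess-distortion exponent in lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~2, pp.~396--415, 2002.
\bibitem{pj} M.~S. Pydi and V.~Jog, ``Adversarial risk via optimal transport and optimal couplings,'' arXiv:1912.02794, 2019.
\bibitem{pinot} R.~Pinot, R.~Ettedgui, G.~Rizk, Y.~Chevaleyre, and J.~Atif, ``Randomization matters. How to defend against strong adversarial attacks,'' arXiv:2002.11565, 2020.
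\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.
\bibitem{km} J.~K\"orner and K.~Marton, ``Images of a set via two channels and their role in multi-user communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, 1977.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\bibitem{cw} T.~A. Courtade and T.~Weissman, ``Multiterminal source coding under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{tpb} N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck method,'' in \emph{Proc. 37th Allerton Conf.}, 1999.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\bibitem{lapidoth} A.~Lapidoth, ``On the role of mismatch in rate distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
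\end{thebibliography}
\end{document}
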